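# Thresholding With Non-Convex Surrogates of $\ell_{2,0}$-Norm: A Uniformly Optimal Solver

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structured sparse recovery with a non-convex surrogate requires repeated solution of a scalar thresholding problem. Zhang et al. solved this problem by an iteration that converges super-linearly on each instance, at a speed that depends on the instance. We determine, up to an additive constant, how many evaluations of the surrogate are needed for $b$ bits of accuracy uniformly over all instances. Under the assumptions of Zhang et al. the answer is exactly $b-1$, so no solver is uniformly super-linear. These assumptions form the endpoint $q=1$ of a classical scale of shape constraints, and for every real $q>1$ the answer drops to $\log_2 b+\log_q b+O_q(1)$. No slope bound or smoothness constant is assumed. For all six of their surrogates, with any input and parameters, our solver uses at most $2\lceil\log_2(b+1)\rceil+6$ evaluations, whereas their iteration can need $b-2$ steps. Its output is an exact global minimizer for an input perturbed by a relative amount of at most $2^{-b}$.

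**Index Terms**—Structured sparsity, non-convex surrogate, proximal operator, oracle complexity

## 1 Introduction

Structured sparsity expresses the idea that related samples share a few features. It is naturally measured by the $\ell_{2,0}$-norm, which counts the nonzero columns of a matrix. Replacing this count by a concave surrogate $\mathcal G$ leads to the subproblem

$$\min_Z\ \tfrac12\|Y-Z\|_F^2+\lambda\sum_i\mathcal G(\|\mathbf z_i\|_2).\tag{1}$$

Both (1) and its low-rank counterpart reduce to the scalar problem [1], [2]

$$\min_{x\ge0}\ \mathcal F_y(x)=\tfrac12(y-x)^2+\lambda\mathcal G(x).\tag{2}$$

A recovery algorithm solves (2) for every column in every iteration, on inputs that the user does not control.

Formulas or series are available for particular surrogates [3], [4], and the minimizers of (2) have been described for broad families [5], [6]. Among general solvers, that of Lu et al. [2] converges linearly. Zhang et al. [1] accelerated it with a Steffensen-type scheme called GAI. Their main theorem [1, Theorem 1] treats the case of a nondegenerate largest stationary point. It states that GAI converges to this point at an asymptotically super-linear rate, with error $O(\rho^k)$ for some $\rho<1$. Both $\rho$ and the onset of the fast regime depend on $\mathcal G$, $y$ and $\lambda$.

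Sharper results come from scalar root finding. Gross and Johnson [7] studied minimax search for a zero of a convex function, and Sikorski [8] proved that bisection is optimal for smooth functions without shape constraints. Ye [9] and Potra [10] obtained $O(\log\log(1/\varepsilon))$ bounds for hybrid methods under growth conditions on the derivatives. Aravkin et al. [11] gave global linear bounds for Newton and secant methods on convex equations, and super-linear convergence at nondegenerate zeros. Most recently, Wang, Chen and Xia [12] determined the minimax error after $k$ first-order queries for monotone concave functions with slopes in a fixed range bounded away from zero. It is $\exp(-k\ln k+O(k))$, and it becomes doubly exponential under a fixed Hölder bound. These class constants are unavailable for (2): even for $\mathcal G(x)=\ln(1+x)$, the slope of $\mathcal F_y'$ at the global minimizer can be arbitrarily small.

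Two questions therefore remain. Can the shape of $\mathcal G$ alone guarantee fast convergence on all instances? If so, what is the smallest possible cost? We make three contributions.

- First, we give a solver whose cost is bounded independently of the instance (Theorem 1). It retains super-linear convergence under the assumptions of [1]. Under a shape condition satisfied by every surrogate in [1], it needs only $O(\log b)$ evaluations. The key observation is that global optimality itself makes the relevant stationary point well conditioned at its own scale.
- Second, we prove matching lower bounds for all deterministic algorithms, even when they see $\mathcal G$ and all its derivatives (Theorem 2). The assumptions of [1] force a cost linear in $b$. In every stronger class of our scale, the costs of finding the order of magnitude of the minimizer and of finding its digits add up.
- Third, we transfer the guarantees to structured sparsity and low-rank thresholding, and prove an exponential worst-case separation from GAI.

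Section 2 describes the model, and Section 3 presents the solver and the two theorems. Sections 4 and 5 contain the applications and the comparison with GAI. Section 6 concludes. The theorems are proved in the appendices.

## 2 Problem Formulation

We write $\log=\log_2$, $t_+=\max(t,0)$ and $\varepsilon=2^{-b}$, where $b\ge2$ is an integer. Throughout, $y,\lambda>0$. As in [1], the surrogate is continuous on $[0,\infty)$ and satisfies:

- **A1** $\mathcal G$ is increasing and strictly concave, with $\mathcal G(0)=0$;
- **A2** $\mathcal G'$ is strictly convex;
- **A3** $\mathcal G\in C^2(0,\infty)$.

For real $q\ge1$, let $\mathscr M_q$ be the set of such surrogates for which

$$\mathcal G'(x)=c+\int_{(0,\infty)}(t-x)_+^q\,d\mu(t),\qquad x>0,\tag{3}$$

for some $c\ge0$ and some nonnegative measure $\mu$. These derivatives are the multiply monotone functions of Williamson [13]. The following facts are classical.

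**Property 1.**

i) *$\mathscr M_1$ consists of all surrogates satisfying **A1–A3**, and $\mathscr M_2$ of those with concave $\mathcal G''$.*

ii) *$\mathscr M_q\subseteq\mathscr M_{q'}$ for $q>q'$.*

iii) *A surrogate with completely monotone derivative lies in every $\mathscr M_q$.*

**Proof.** A nonnegative, nonincreasing convex function has the form $c+\int(t-x)_+\,d\mu(t)$. Applying this to $\mathcal G'$, or to $-\mathcal G''$ and integrating, gives the representations in i). The converse for $q=2$ follows by differentiation. Part ii) holds because $(t-x)_+^q$ is a positive multiple of $\int_0^t(t-v)^{q-q'-1}(v-x)_+^{q'}dv$. For iii), Bernstein's theorem writes $\mathcal G'$ as a mixture of functions $e^{-ax}$ with $a\ge0$. For $a>0$, each is a positive multiple of $\int(t-x)_+^qe^{-at}dt$. □

Thus all the surrogates in Table 1 belong to every $\mathscr M_q$.

**TABLE 1. The Surrogates of [1], Normalized by $\mathcal G(0)=0$, With $\gamma>0$ and $0<p<1$**

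| Name | $\ell_p$ | Geman | Laplace | LOG | Logarithm | ETP |
|---|---|---|---|---|---|---|
| $\mathcal G'(x)$, up to a positive factor | $x^{p-1}$ | $(x+\gamma)^{-2}$ | $e^{-x/\gamma}$ | $(x+\gamma)^{-1}$ | $(\gamma x+1)^{-1}$ | $e^{-\gamma x}$ |

A *call* at $x\ge0$ returns $\mathcal G(x)$ and all derivatives of $\mathcal G$ that exist at $x$. Algorithms are deterministic, use exact arithmetic, know $y,\lambda,b,q$, and access $\mathcal G$ only through calls. We study two quantities, both in the worst case over $\mathcal G\in\mathscr M_q$ and $y,\lambda>0$.

- $N_q(b)$ is the least number of calls needed to output $z$ with $|z-x^*|\le\varepsilon y$ whenever (2) has a nonzero global minimizer $x^*$.
- $V_q(b)$ is the least number of calls needed to output $z\ge0$ with $\mathcal F_y(z)-\min\mathcal F_y\le\varepsilon^2y^2$.

The first measures distance, as does [1, Theorem 1]. The second also covers the choice between zero and a nonzero candidate.

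## 3 A Uniformly Optimal Solver for Thresholding

### 3.1 Location of the Global Minimizer

Put

$$f(x)=\mathcal F_y'(x)=x-y+\lambda\mathcal G'(x),\qquad x>0.$$

The function $f$ is strictly convex, satisfies $f'<1$, and is positive on $[y,\infty)$. If it has no zero, then $0$ is the unique minimizer. Otherwise let $\bar x\in(0,y)$ be its largest zero. Call a point $x>0$ *high* if $f(x)>0$ and $f'(x)>0$.

**Lemma 1.** *Suppose that $\bar x$ exists. Then:*

i) *a point $x$ is high if and only if $x>\bar x$;*

ii) *$\bar x$ is the only possible nonzero global minimizer;*

iii) *if $\bar x$ is a global minimizer, then $f<0$ on $[\bar x/2,\bar x)$.*

**Proof.** For $x>\bar x$ we have $f(x)>0$, and hence $f'(x)>0$ by convexity. Conversely, $f$ has no zero at or beyond a high point. This proves i).

Part ii) is known from [2]. If $x_1<\bar x$ is another zero, then $f<0$ on $(x_1,\bar x)$, so $\mathcal F_y(\bar x)<\mathcal F_y(x_1)$.

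For iii), Jensen's inequality gives

$$\bar x f(\bar x/2)<\int_0^{\bar x}f(t)\,dt=\mathcal F_y(\bar x)-\mathcal F_y(0)\le0,$$

and convexity gives the rest. □

### 3.2 A Scale Search Algorithm

For a high point $x$, let $\mathcal P_x$ be the Taylor polynomial of $f$ of degree $n$ at $x$. Let $\mathcal T_n(x)$ be its largest zero below $x$. In particular, $\mathcal T_1(x)=x-f(x)/f'(x)$ is the Newton step, which lies in $[\bar x,x)$ by convexity.

The next lemma shows that one negative value of $f$ replaces all slope and smoothness constants.

**Lemma 2.** *Let $\mathcal G\in\mathscr M_q$ with $q>1$, and let $n=\lceil q\rceil-1$. Suppose $f(\underline x)<0$ for some $\underline x>0$. Put $d=\bar x-\underline x$, and let $x=\bar x+e$ with $0<e\le d$. Then $\mathcal T_n(x)\in[\bar x,x)$ and*

$$\frac{\mathcal T_n(x)-\bar x}{d}\le C_q\Big(\frac ed\Big)^q,\qquad C_q=\begin{cases}1,&q\ge2,\\ 4/(q-1),&1<q<2.\end{cases}\tag{4}$$

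*If $1<q<2$, then also $\mathcal T_1(x)-\bar x\le\frac{C_q}{1+C_q}\,e$.*

**Proof.** Let $\phi(\tau)=\tau_+^q$ and $s=f'(\bar x)$. Convexity and $f(\underline x)<0$ give $s>0$.

*Step 1: Two remainders.* We may differentiate (3) $n$ times under the integral, because $(t-x)_+^{q-j}\le(x-a)^{-j}(t-a)_+^q$ for $0<a<x$ and $j\le n$. For $0\le\eta\le e$, Taylor's formula gives

$$(f-\mathcal P_x)(x-\eta)=\lambda\int\mathcal R(t-x,\eta)\,d\mu(t),$$

where

$$\mathcal R(\tau,\eta)=\int_0^\eta\big[\phi^{(n)}(\tau+\sigma)-\phi^{(n)}(\tau)\big]\frac{(\eta-\sigma)^{n-1}}{(n-1)!}\,d\sigma .$$

This remainder is nonnegative and nondecreasing in $\eta$. Hence $\mathcal P_x(\bar x)\le0<\mathcal P_x(x)$, so $\mathcal T_n(x)\in[\bar x,x)$. Moreover,

$$s(\mathcal T_n(x)-\bar x)\le f(\mathcal T_n(x))=(f-\mathcal P_x)(\mathcal T_n(x))\le-\mathcal P_x(\bar x).\tag{5}$$

Next let $\mathcal D(T)=\phi(T+d)-\phi(T)-\phi'(T)d\ge0$. By (3),

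$$\lambda\int\mathcal D(t-\bar x)\,d\mu(t)=f(\underline x)+sd<sd.\tag{6}$$

*Step 2: Comparison of the kernels.* We claim that, for all real $T$,

$$\mathcal R(T-e,e)\le C_q(e/d)^q\,\mathcal D(T).\tag{7}$$

The left side vanishes for $T\le0$. For $T>0$,

$$\mathcal D(T)=q(q-1)\int_0^d(d-\sigma)(T+\sigma)^{q-2}d\sigma .$$

If $q\ge2$, this is at least $d^q$. Since $0<q-n\le1$, we also have $\phi^{(n)}(\tau+\sigma)-\phi^{(n)}(\tau)\le\phi^{(n)}(\sigma)$. Thus $\mathcal R(T-e,e)\le\phi(e)=e^q$, which proves (7).

If $1<q<2$, put $L=\max(T,d)$. Using $e\le d$, we obtain

$$\mathcal R(T-e,e)\le qe\big[T^{q-1}-(T-e)_+^{q-1}\big]\le qe\min(e^{q-1},eT^{q-2})\le qe^q(L/d)^{q-2}.$$

On the other hand,

$$\mathcal D(T)\ge\tfrac12q(q-1)d^2(2L)^{q-2}\ge\tfrac14q(q-1)d^q(L/d)^{q-2}.$$

This proves (7) again.

*Step 3: Conclusion.* By (6) and (7), $-\mathcal P_x(\bar x)\le C_q(e/d)^qsd$. Substituting this into (5) and cancelling $s$ gives (4). If $q<2$, then $\mathcal P_x$ is affine, with $\mathcal P_x(\bar x)\ge-C_qse$ and $\mathcal P_x(x)\ge se$. This gives the last assertion. □

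Lemma 1 says where to look for the negative value that Lemma 2 needs. If $f$ is not negative there, zero is the global minimizer. This leads to Algorithm 1. The idea of a search over scales followed by Newton steps is taken from [9], [10].

To *bisect* $[l,u]$ means to replace $u$ by the midpoint if the midpoint is high, and to replace $l$ by it otherwise.

**Algorithm 1. Scale Search Thresholding for Solving (2)**

**Input:** $y,\lambda,b$ and a degree $n$ (by default $n=1$). Set $B=\lceil\log b\rceil+1+\lceil2b/\log b\rceil$.

1. Set $i=0$ and $j=b+1$. While $j-i>1$, let $k=\lfloor(i+j)/2\rfloor$; set $i=k$ if $2^{-k}y$ is high, and $j=k$ otherwise. Then set $u=2^{-i}y$. If $i=b$, go to Step 5.
2. Set $l=u/2$ and bisect $[l,u]$ three times. Then set $\underline x=u/2$. If $f(\underline x)\ge0$, **return** $\hat x=0$.
3. Repeat at most $B$ times: set $x=u-\varepsilon y$; if $x\le l$ or $x$ is not high, go to Step 5; otherwise set $u=\mathcal T_n(x)$.
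4. Bisect $[l,u]$ until $u-l\le\varepsilon y$.
5. **Return** $\hat x=u$ if $\mathcal F_y(u)<\mathcal F_y(0)$, and $\hat x=0$ otherwise.

With $n=1$ the algorithm uses only $\mathcal G'$, $\mathcal G''$ and one value of $\mathcal G$. It needs neither $q$ nor the inflection point of $\mathcal F_y$, which GAI computes in advance.

### 3.3 Convergence Analysis of the Scale Search Algorithm

**Theorem 1.** *Let $\mathcal G$ satisfy **A1–A3**. Run Algorithm 1 with $n=1$, or with $n=\lceil q\rceil-1$ if $\mathcal G\in\mathscr M_q$ and $q>1$.*

i) *If (2) has a nonzero global minimizer $x^*$, then Step 5 is reached with $0\le u-x^*\le\varepsilon y$. In all cases, $\hat x$ is an exact global minimizer of $\mathcal F_{y'}$ for some $y'$ with $|y'-y|\le\varepsilon y$, and*
$$\mathcal F_y(\hat x)-\min\mathcal F_y\le\tfrac12\varepsilon^2y^2 .$$

ii) *For $n=1$, the number of calls is at most $b+O(b/\log b)$, with an absolute implied constant. For each fixed $(\mathcal G,y,\lambda)$, it is at most $(1+o(1))\,b/\log b$ as $b\to\infty$.*

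iii) *For $\mathcal G\in\mathscr M_q$, $q>1$ and $n=\lceil q\rceil-1$, the number of calls is at most $\log b+\log_qb+O_q(1)$. If $q\ge2$, it is at most*
$$\lceil\log(b+1)\rceil+\lceil\log_qb\rceil+6 .$$

The proof is in Appendix A. Taking $q=2$ shows that the default algorithm reaches $b=63$ within 18 calls for every surrogate in Table 1, whatever the values of $y,\lambda,\gamma,p$.

### 3.4 Optimality

**Theorem 2.**

i) *Under **A1–A3** alone, $N_1(b)=b-1$ and $V_1(b)=\Theta(b)$.*

ii) *For every real $q>1$, both $N_q(b)$ and $V_q(b)$ equal*
$$\log b+\log_qb+O_q(1).$$

*The lower bounds hold already for $y=\lambda=1$ and $C^\infty$ surrogates whose global minimizer is unique and nonzero.*

By i), a hypothesis beyond **A1–A3** is necessary for any uniform super-linear rate. By ii), an arbitrarily small increase of $q$ suffices. The default algorithm attains $N_1$ to leading order and, without knowing $q$, attains $N_q$ within an additive constant for every $1<q\le2$.

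The proof is in Appendix B. It rests on three constructions, each of which changes $\mathcal G$ only inside a prescribed interval and preserves (3):

1. for $q=1$, the minimizer can be moved into either half of the interval;
2. for $q>1$, its logarithm can be moved into either half of the remaining range;
3. once its scale is fixed, a call can multiply the number of known digits by only about $q$.

## 4 Two Applications

### 4.1 Structured Sparsity

For each nonzero column $\mathbf y_i$ of $Y$, run Algorithm 1 on $\|\mathbf y_i\|_2$ and set $\hat{\mathbf z}_i=\hat x_i\mathbf y_i/\|\mathbf y_i\|_2$. Leave zero columns unchanged.

**Corollary 1.** *The matrix $\hat Z$ is an exact global minimizer of (1) for an input $Y'$ with $\|Y'-Y\|_F\le\varepsilon\|Y\|_F$. Its objective gap for the input $Y$ is at most $\frac12\varepsilon^2\|Y\|_F^2$. If $\mathcal G''$ is concave, the default algorithm makes at most $2\lceil\log(b+1)\rceil+6$ calls per column.*

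**Proof.** As in [1, Lemma 1], the contribution of column $i$ is at least $\mathcal F_{\|\mathbf y_i\|_2}(\|\mathbf z_i\|_2)$, with equality when $\mathbf z_i$ is a nonnegative multiple of $\mathbf y_i$. Form $Y'$ by rescaling each column to the length $y_i'$ given by Theorem 1 i), and sum over the columns. The count is Theorem 1 iii) with $q=2$. □

### 4.2 Singular Value Thresholding

Replace the penalty in (1) by $\lambda\sum_i\mathcal G(\sigma_i(Z))$, and let $Y=U\operatorname{Diag}(\sigma_i(Y))V^T$. By von Neumann's trace inequality, the objective is at least $\sum_i\mathcal F_{\sigma_i(Y)}(\sigma_i(Z))$, as in [2]. Its minimum is therefore $\sum_i\min\mathcal F_{\sigma_i(Y)}$. Running Algorithm 1 on each nonzero singular value gives the conclusions of Corollary 1, with $\hat Z=U\operatorname{Diag}(\hat x_i)V^T$ and $Y'=U\operatorname{Diag}(y_i')V^T$.

## 5 Comparison With GAI

The GAI sequence of [1] starts at $x_0=y$. In our notation it is

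$$v_k=x_k-f(x_k),\qquad x_{k+1}=v_k-f(v_k)\frac{x_k-v_k}{f(x_k)-f(v_k)} .$$

The following result shows that a sharper analysis of GAI could not yield Theorem 1.

**Proposition 1.** *Fix $k\ge0$, and consider instances in which $\bar x$ is the unique global minimizer.*

i) *For $\mathcal G(x)=\ln(1+x)$ and $\lambda=1$, we have $\sup_y(x_k-\bar x)/y\ge2^{-k-2}$.*

ii) *For $y=\lambda=1$, we have $\sup_{\mathcal G\in\mathscr M_1}(x_k-\bar x)\ge1/2$.*

**Proof.** Since $0<f'<1$ beyond $\bar x$, convexity and induction give $\bar x<v_k<x_k$ and $x_{k+1}\ge\mathcal T_1(v_k)>\bar x$.

For i), take $y=1+t$ with $t>0$, so that $f(x)=x^2/(1+x)-t$. Then $v_k\ge x_k/(1+x_k)$ and $\mathcal T_1(v_k)\ge v_k/(2+v_k)$. Hence $1/x_{k+1}+3\le2(1/x_k+3)$, and so $x_k\ge2^{-k-2}$. The global minimizer $\bar x$ tends to $0$ as $t\to0$.

For ii), let $m\ge1$ and $f(x)=(e^{m(x-1)}-e^{-m/2})/(2m)$ on $[0,1]$. Define $\mathcal G'(x)=1-x+f(x)$ there, and $\mathcal G'(x)=f(1)e^{-(x-1)/(2f(1))}$ for $x\ge1$. With $\mathcal G(0)=0$, Assumptions **A1–A3** hold and the global minimizer is $1/2$. On $(1/2,1]$ we have $f\le1/(2m)$ and $f/f'\le1/m$. Thus $x_k\ge1-3k/(2m)$. Let $m\to\infty$. □

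GAI thus needs at least $b-2$ iterations in the worst case for the logarithmic surrogate, against at most $2\lceil\log(b+1)\rceil+6$ calls for Algorithm 1. Under **A1–A3** alone, GAI has no uniform rate at all.

## 6 Conclusion

We have determined the uniform cost of non-convex thresholding along the whole scale $\mathscr M_q$. It is linear in the number of bits under the assumptions of [1] and logarithmic for every $q>1$, with matching upper and lower bounds. The results count calls of deterministic algorithms in exact arithmetic. The lower bounds concern general solvers and do not restrict formulas for a particular surrogate. Randomized algorithms and inexact evaluations are not treated here.

## Appendix A: Proof of Theorem 1

If $\bar x$ does not exist, the algorithm returns the exact minimizer $0$ in Step 2 or Step 5, without entering Step 3. Assume from now on that $\bar x$ exists.

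By Lemma 1 i), Step 1 ends either with $0<\bar x<u=\varepsilon y$, in which case the algorithm jumps to Step 5, or with $u/2\le\bar x<u$. In the latter case, the three bisections give $l\le\bar x<u$ and $u-l\le u/9$. Therefore

$$\underline x\in[\bar x/2,\bar x),\qquad d:=\bar x-\underline x\ge\frac{7u}{18},\qquad\frac{u-\bar x}{d}\le\frac27.\tag{8}$$

If Step 2 returns $0$, this is an exact minimizer by Lemma 1 ii) and iii). Otherwise $f(\underline x)<0$ and $s=f'(\bar x)>0$. Steps 3 and 4 preserve $l\le\bar x\le u$ and never increase $u$. Every way of reaching Step 5 therefore gives

$$0\le u-\bar x\le\varepsilon y,\qquad 0\le f(u)\le\varepsilon y.\tag{9}$$

*Proof of i).* The first assertion follows from (9). If $0$ is a global minimizer, the output has zero gap. Otherwise $f'<1$ gives

$$\mathcal F_y(\hat x)\le\mathcal F_y(u)\le\mathcal F_y(\bar x)+\tfrac12(u-\bar x)^2 .$$

It remains to find $y'$. The function

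$$\mathcal H(x)=\frac{\mathcal F_y(x)-\mathcal F_y(0)}{x}=\int_0^1f(xt)\,dt$$

is convex. It satisfies $\mathcal H'(x)=(f(x)-\mathcal H(x))/x$ and

$$\mathcal F_{y'}(x)-\mathcal F_{y'}(0)=x\,(\mathcal H(x)+y-y').\tag{10}$$

If Step 5 returns $u$, then $\mathcal H(u)<0$. Take $y'=y+f(u)$. The point $u$ is the largest zero of $\mathcal F_{y'}'=f-f(u)$, and (10) gives $\mathcal F_{y'}(u)<\mathcal F_{y'}(0)$. By Lemma 1 ii), $u$ minimizes $\mathcal F_{y'}$.

If Step 5 returns $0$, then $\mathcal H(u)\ge0$. Since $\mathcal F_y$ increases beyond $u$, we have $\mathcal H\ge0$ there. For $0<x\le u$,

$$\mathcal H(x)\ge\mathcal H(u)-\frac{u-x}{u}\big(f(u)-\mathcal H(u)\big)\ge-f(u)\ge-\varepsilon y .$$

By (10), $0$ minimizes $\mathcal F_{y'}$ for $y'=(1-\varepsilon)y$.

*Proof of ii).* Steps 1 to 5 use at most $\lceil\log(b+1)\rceil$, $4$, $B$, $b$ and $1$ calls, respectively. This gives the uniform bound.

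For a fixed instance we use a standard argument, which combines Radzik's inequality [14] with the arithmetic–geometric mean inequality; compare [12]. Let $x_0>x_1>\cdots$ be the high points met in Step 3, and put $s_i=f'(x_i)\in[s,1]$. Convexity and $x_i-x_{i+1}\ge f(x_i)/s_i$ give

$$\frac{f(x_{i+1})}{f(x_i)}\le1-\frac{s_{i+1}}{s_i}\le\ln\frac{s_i}{s_{i+1}} .$$

Since $f(x_0)\le y$, it follows that

$$x_k-\bar x\le\frac{f(x_k)}s\le\frac ys\Big(\frac{\ln(1/s)}k\Big)^k .$$

Once this is at most $\varepsilon y$, the next pass exits to Step 5. That takes at most $(1+o(1))b/\log b$ passes, which is less than $B$ for large $b$.

*Proof of iii).* Let $e_i$ be the value of $(u-\bar x)/d$ after $i$ updates in Step 3. By (8) and Lemma 2, $e_0\le2/7$ and $e_{i+1}\le C_qe_i^q$. Since $d\le y$, the next pass exits as soon as $e_i\le\varepsilon$.

For $q\ge2$ we get $e_i\le2^{-q^i}$. There are at most $\lceil\log_qb\rceil+1\le B$ passes, Step 4 is skipped, and the explicit bound follows.

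For $1<q<2$, the linear contraction in Lemma 2 gives $C_q^{1/(q-1)}e_i\le1/2$ after $O_q(1)$ updates. After each further update, this quantity is at most the $q$-th power of its previous value. Hence $\log_qb+O_q(1)$ passes suffice. This number is at most $B$ unless $b$ is bounded in terms of $q$, and in that case the whole cost is $O_q(1)$. □

## Appendix B: Proof of Theorem 2

Bisecting $[0,y]$ a total of $b-1$ times and returning the midpoint shows that $N_1(b)\le b-1$. The other upper bounds follow from Theorem 1, with output $u$ for $N_q$ and $\hat x$ for $V_q$. For the lower bounds, fix $y=\lambda=1$ and write $\mathcal F=\mathcal F_1$.

We use the usual adversary argument in the following form. A *hiding tree* is a finite complete binary tree with an interval $I_v$ at each node and a surrogate at each leaf, such that:

- siblings have disjoint intervals;
- all leaves below $v$ give the same answer to every call outside $I_v$.

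**Lemma 3.** *Suppose an algorithm makes at most $k$ calls, and a hiding tree has depth at least $k$. Then there is a node of depth $k$ such that the output is the same for all leaves below it.*

**Proof.** Suppose the first $j$ answers agree for all leaves below a node of depth $j$. The next call, if any, is then at a common point. Pass to a child whose interval omits that point, and continue by induction. □

### B.1 The Class $\mathscr M_1$

*Step 1: Intervals.* Fix $k\ge0$, $K=k+2$ and $\eta\in(0,1/2]$. Put $w_j=\frac34\big(\frac{1-\eta}2\big)^j$. The tree has depth $K$, and its root has the interval $(0,3/4)$. A node with interval $(a,a+w_j)$ has the *reserve*

$$R=(a+(1-\eta)w_j,\ a+w_j).$$

Its children receive the two open halves of $(a,a+(1-\eta)w_j)$.

*Step 2: Densities.* Fix a smooth probability density $\mathcal B$, compactly supported in $(0,1)$ and symmetric about $1/2$. Let $\mathcal B_R$ be its rescaling to a probability density on $R$.

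If $R'$ is the reserve of a child, there is a polynomial $\mathcal Q$ of degree at most two such that $\mathcal Q\mathcal B_R$ and $\mathcal B_{R'}$ have equal moments of orders $0,1,2$. Moreover, $|\mathcal Q|\le C_0\eta^{-2}$ on $R$, with an absolute constant $C_0\ge1$. Indeed, in coordinates where $R=(0,1)$, the prescribed moments have absolute value at most $\eta^{-2}$, and the Gram matrix of $1,t,t^2$ under $\mathcal B$ is fixed and invertible.

Put $A_j=(\eta^2/C_0)^j$. Give the root the density $\mathcal B_R$. For a child $v'$ of a node $v$ of depth $j$, set

$$\rho_{v'}=\rho_v+A_{j+1}(\mathcal B_{R'}-\mathcal Q\mathcal B_R).$$

Since $A_{j+1}|\mathcal Q|\le A_j$ on $R$, induction shows that each $\rho_v$ is a probability density supported in $(0,3/4)$, and that it equals $A_j\mathcal B_R$ on $(0,a+w_j)$.

*Step 3: Surrogates.* Let $\theta=A_K\eta w_K/8\le1/8$. For a leaf $v$, put $\tilde\rho(t)=(1-\theta)\rho_v(t)+2\theta e^{-2t}$ and

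$$\mathcal G(x)=(1-\theta)x-\frac{x^2}2+\frac12\int_0^\infty(x-t)_+^2\,\tilde\rho(t)\,dt .$$

The function $\tilde\rho$ is a positive probability density with mean at most $3/4$, and

$$\mathcal G'(x)=1-\theta-\int t\tilde\rho(t)\,dt+\int(t-x)_+\tilde\rho(t)\,dt .$$

Hence $\mathcal G\in\mathscr M_1$. Each difference $\rho_{v'}-\rho_v$ is compactly supported in $I_v$ and has three vanishing moments. Its contribution to $\mathcal G$ is therefore compactly supported in $I_v$, so we have a hiding tree.

*Step 4: Separation.* At a leaf, $f(x)=-\theta+\int(x-t)_+\tilde\rho(t)\,dt$. To the left of its reserve, $f(x)\le-\theta+\theta x\le-\theta/4$. To the right, $f(x)\ge-\theta+4\theta(1-\theta)\ge\theta$. The unique global minimizer thus lies in the reserve.

Below any node of depth $k$, the reserves of the leftmost and rightmost leaves are at distance

$$\Delta=w_{k+1}+(1-\eta)w_{k+2}.$$

By Lemma 3, an algorithm with $k$ calls gives, at some leaf, an output at distance at least $\Delta/2$ from the reserve. Its error is at least $\Delta/2$, and its objective gap is at least $\theta\Delta/8$.

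For $k=b-2$, we have $\Delta/2\to\frac98\varepsilon$ as $\eta\to0$. Hence $N_1(b)\ge b-1$. For $\eta=1/2$, we have $\theta\Delta/8\ge2^{-C(k+1)}$ with an absolute constant $C$. Hence $V_1(b)=\Omega(b)$. This proves i).

### B.2 The Classes $\mathscr M_q$ With $q>1$

Constants denoted by $C$ depend only on $q$ and may change between occurrences. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Let $\nu=\lceil q\rceil+2$, and define

$$\mathcal I^\tau g(t)=\frac1{\Gamma(\tau)}\int_t^\infty(x-t)^{\tau-1}g(x)\,dx,\qquad \mathcal W\mathcal G=\frac{\mathcal I^{\nu-q-1}\big[(-1)^\nu\mathcal G^{(\nu+1)}\big]}{\Gamma(q+1)} .$$

Every $\mathcal G$ below is smooth on $[0,\infty)$ and vanishes at $0$. For large $x$ it is an affine function of slope $c>0$ plus a linear combination of functions $1/(x+r)$. Repeated integration and the identity $\mathcal I^\tau\mathcal I^{\tau'}=\mathcal I^{\tau+\tau'}$ then give

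$$\mathcal G'(x)=c+\int(t-x)_+^q\,\mathcal W\mathcal G(t)\,dt .$$

Consequently, $\mathcal W\mathcal G>0$ on $(0,\infty)$ implies $\mathcal G\in\mathscr M_q$.

*Step 1: Hiding the scale.* Take a complete binary tree of height $k_1\ge1$, whose leaves have height $0$. List its nodes in the order left subtree, node, right subtree. Leaves and inner nodes alternate in this list.

Assign increasing numbers $r_v$ along the list, ending with $1/4$, so that each inner node of height $h$ differs from both neighbors by the factor $2^{Dh}$. The constant $D=D(q)\ge5$ is fixed in Step 2. Since $\sum_h2^{k_1-h}\cdot2Dh\le4D2^{k_1}$,

$$r_v\ge2^{-2-4D2^{k_1}}\quad\text{for all }v.\tag{11}$$

Give the root the endpoints $(\alpha,\beta)=(0,\infty)$, and give the children of $v$ the endpoints $(\alpha_v,r_v)$ and $(r_v,\beta_v)$. Let $I_v=(\alpha_v,\beta_v)$, with $0$ included when $\alpha_v=0$. Define

$$\mathcal U_v(x)=\begin{cases}\Big(1-\chi\big(\frac{x}{2\alpha_v}\big)\Big)\dfrac{x}{x+r_v},&x\le r_v,\\[2mm] 1-\chi\big(\frac{x}{\beta_v}\big)\dfrac{r_v}{x+r_v},&x\ge r_v.\end{cases}$$

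The factor $1-\chi$ is omitted if $\alpha_v=0$, and the factor $\chi$ is omitted if $\beta_v=\infty$. This function is smooth and takes values in $[0,1]$. It equals $0$ to the left of $I_v$, equals $1$ to the right of $I_v$, and equals $x/(x+r_v)$ on $[2\alpha_v,\beta_v/2]$.

Put $\delta_h=2^{-h-3}$ for $1\le h\le k_1$, and $\delta_0=1-\sum_{h=1}^{k_1}\delta_h\ge7/8$. To a leaf $v_0$ with successive ancestors $v_1,\dots,v_{k_1}$, assign

$$\mathcal G(x)=x-x^2+\sum_{h=0}^{k_1}\delta_h\,x^2\,\mathcal U_{v_h}(x).\tag{12}$$

This has the required form at infinity, with $c\ge3/4$.

All leaves below a node $v$ share the terms belonging to the proper ancestors of $v$. Their remaining terms sum to $0$ on the left of $I_v$, and to a common multiple of $x^2$ on its right. Their answers therefore agree outside $I_v$.

*Step 2: Membership in $\mathscr M_q$.* Write $\mathcal S_v=(-1)^\nu(x^2\mathcal U_v)^{(\nu+1)}$. It vanishes outside $I_v$. From $x^3/(x+r)=x^2-rx+r^2-r^3/(x+r)$ we get

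$$\mathcal S_v(x)=\frac{(\nu+1)!\,r_v^3}{(x+r_v)^{\nu+2}}\quad\text{on }[2\alpha_v,\beta_v/2].\tag{13}$$

In the two cutoff zones, substitute $x=\alpha_v\xi$ and $x=\beta_v\xi$, respectively. Dropping the index, we have

$$x^2\mathcal U=\frac{\alpha^3}{r}\cdot\frac{(1-\chi(\xi/2))\,\xi^3}{1+\xi\alpha/r},\qquad x^2\mathcal U-x^2=-r\beta\,\frac{\chi(\xi)\,\xi^2}{\xi+r/\beta}.$$

It follows that

$$|\mathcal S_v|\le C\frac{\alpha_v}{r_v}\alpha_v^{1-\nu}\ \text{ on }[\alpha_v,2\alpha_v],\qquad|\mathcal S_v|\le C\frac{r_v}{\beta_v}\beta_v^{1-\nu}\ \text{ on }[\beta_v/2,\beta_v].\tag{14}$$

Thus a term of $(-1)^\nu\mathcal G^{(\nu+1)}=\sum_h\delta_h\mathcal S_{v_h}$ can be negative only in one of the disjoint windows $[r_{v_h}/2,2r_{v_h}]$, $h\ge1$. In such a window, the negative terms come from descendants of $v_h$ that have $r_{v_h}$ as an endpoint. By (14), their total size is at most $C2^{-Dh}r_{v_h}^{1-\nu}$. By (13), the term of $v_h$ itself is at least

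$$2^{-h-3}(\nu+1)!\,3^{-\nu-2}\,r_{v_h}^{1-\nu}.$$

Fix $D$ so large that this positive term is strictly larger for every $h\ge1$. Outside the windows, all terms are nonnegative and the term of the root is positive. Hence $(-1)^\nu\mathcal G^{(\nu+1)}>0$ everywhere, and $\mathcal G\in\mathscr M_q$.

Let $r=r_{v_0}$. The interval $[3r,4r]$ meets no window, so $(-1)^\nu\mathcal G^{(\nu+1)}\ge r^{1-\nu}/C$ there. Therefore

$$\mathcal W\mathcal G(t)\ge r^{-q}/C\qquad(0<t\le5r/2).\tag{15}$$

*Step 3: The minimizer.* By (12),

$$\mathcal F(x)-\mathcal F(0)=x^2\Big(-\frac12+\sum_h\delta_h\mathcal U_{v_h}(x)\Big).$$

In particular, $f(0)=0$ and $f'(0)=-1$. So $f$ has exactly one positive zero $z_0$, and this is the unique global minimizer.

For $x\le r/2$, the sum is at most $\delta_0/3+1-\delta_0\le5/12$. Thus

$$\mathcal F(x)-\mathcal F(0)\le-x^2/12\qquad(0\le x\le r/2).\tag{16}$$

For $x\ge2r$, the sum is at least $2\delta_0/3>1/2$, so $z_0<2r$. Also $-z_0^2/2\le\mathcal F(z_0)-\mathcal F(0)\le-r^2/48$, so $z_0>r/5$.

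*Step 4: Hiding the digits.* As in [12, Lemma 4.2], we use perturbations on shrinking intervals. Here they must also preserve the sign of the nonlocal quantity $\mathcal W\mathcal G$. Put

$$\kappa_{z,w}(t)=\frac{w}{w^2+(t-z)^2}.$$

Call $(\mathcal G,z,w,A)$ a *state* if $\mathcal W\mathcal G>0$ and

$$f(0)=f(z)=0,\qquad f'(0)=-1,\qquad0<w<z,\qquad0<Aw^{q-1}\le1,$$

$$\mathcal W\mathcal G\ge A\kappa_{z,w}\quad\text{on }(0,z+w].\tag{17}$$

In a state, $z$ is the unique global minimizer and $|f'|\le1$. By (15) and Step 3, each surrogate (12) gives a state with $z=z_0$, $w=w_0=r/10$ and $A=A_0=c_0w_0^{1-q}$. Here $c_0\in(0,1]$ depends only on $q$.

We claim that there is $\gamma=\gamma(q)\in(0,1/34]$ with the following property. Given a state and either sign, put

$$A'=\gamma A,\qquad w'=\gamma Aw^q,\qquad z'=z\pm w'.\tag{18}$$

Then there is a state $(\widetilde{\mathcal G},z',w',A')$ such that $\widetilde{\mathcal G}-\mathcal G$ is supported in $(z-w,z+w)$.

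To prove the claim, note that $w'\le w/16$, and define on $\mathbb R$

$$g(t)=\kappa_{z',w'}(t)\,\chi\Big(\frac{4(t-z)}w\Big),\qquad\mathcal E(x)=-\frac1{q+1}\int(t-x)_+^{q+1}g(t)\,dt,$$

$$\psi(x)=\chi\Big(\frac{x-z}w\Big)\mathcal E(x),\qquad\varphi(x)=\chi\Big(\frac{x-z}w\Big)(x-z).$$

The function $g$ is smooth and nonnegative, is supported in $|t-z|<w/4$, and has integral at most $\pi$. Since $\mathcal E'=\Gamma(q+1)\mathcal I^{q+1}g$, we have $\mathcal W\mathcal E=g$. Both $\mathcal W\psi$ and $\mathcal W\varphi$ vanish for $t\ge z+w$. For $t\le z+w$ we show that

$$|\mathcal W\psi-g|\le C\kappa_{z,w},\qquad|\mathcal W\varphi|\le Cw^{-q}\kappa_{z,w}.\tag{19}$$

First let $t\le z-2w$, where $g(t)=0$. If $\zeta$ is smooth and supported in $(z-w,z+w)$, then $\nu+1$ integrations by parts give

$$|\mathcal W\zeta(t)|\le Cw\,(z-t)^{-q-3}\sup|\zeta|\le Cw^{-q-1}\kappa_{z,w}(t)\sup|\zeta| .$$

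As $\sup|\psi|\le Cw^{q+1}$ and $\sup|\varphi|\le w$, this gives (19).

Next let $z-2w\le t\le z+w$, where $\kappa_{z,w}\ge1/(5w)$. The difference $\psi-\mathcal E$ vanishes on $[z-w/2,\infty)$. On $[z-2w,z-w/2]$, the distance to each point of the support of $g$ lies between $w/4$ and $3w$. Hence $|\mathcal E^{(j)}|\le Cw^{q+1-j}$ there for $j\le\nu+1$, and $|(\psi-\mathcal E)^{(\nu+1)}|\le Cw^{q-\nu}$. The definition of $\mathcal W$ now gives $|\mathcal W\psi-g|\le C/w$. Similarly, $|\varphi^{(\nu+1)}|\le Cw^{-\nu}$ gives $|\mathcal W\varphi|\le Cw^{-q-1}$. This proves (19), with constants independent of $\gamma$.

Set

$$\widetilde{\mathcal G}=\mathcal G+A'\psi-\big(f(z')+A'\psi'(z')\big)\varphi .$$

Since $\varphi'(z')=1$, the derivative of the new objective vanishes at $z'$. We have $|f(z')|\le w'$ and $|\psi'(z')|\le\pi w^q$, so the coefficient of $\varphi$ has absolute value at most $(1+\pi)\gamma Aw^q$. By (17) and (19), for $\gamma$ small enough,

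$$\mathcal W\widetilde{\mathcal G}\ge\mathcal W\mathcal G+A'g-C\gamma A\kappa_{z,w}\ge\tfrac12\mathcal W\mathcal G+A'g\quad\text{on }(0,z+w].$$

Beyond $z+w$ nothing changes. Thus $\mathcal W\widetilde{\mathcal G}>0$.

It remains to check (17) for the new parameters. On $[z-w/8,z'+w']$ we have $g=\kappa_{z',w'}$, so (17) holds there. For $0<t<z-w/8$,

$$\kappa_{z',w'}(t)\le\frac{4w'}{(z-t)^2}\le17\kappa_{z,w}(t),$$

and so $A'\kappa_{z',w'}\le\frac12\mathcal W\mathcal G$. Finally, $A'(w')^{q-1}=(\gamma Aw^{q-1})^q\le1$. The claim is proved.

*Step 5: Counting calls.* Below every leaf of Step 1, attach $k_2+1$ levels by using both signs in (18). Give each new node the interval $(z'-w',z'+w')$. These intervals are nested, and those of siblings are disjoint. The result is a hiding tree in $\mathscr M_q$.

Along a branch, the numbers $\omega_j=\gamma A_jw_j^{q-1}$ satisfy

$$\omega_0=\gamma c_0,\qquad\omega_{j+1}=\gamma\omega_j^q,\qquad w_{j+1}=\omega_jw_j .$$

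Hence $\log(1/\omega_j)\le Cq^j$. Together with (11), this shows that the radius $w$ at every final leaf satisfies

$$w\ge2^{-C_1(2^{k_1}+q^{k_2})}\tag{20}$$

for some $C_1=C_1(q)$.

We also need the objective at a final leaf to grow away from its minimizer $z$. This objective agrees on $[0,r/10]$ with that of (12). By (16) and the mean value theorem, $f(\xi)\le-r/120$ for some $\xi\in(0,r/10)$. Since $z\le2.1r$, convexity gives $|f(x)|\ge|x-z|/300$ for $x\ge\xi$. Moreover, $z-w\ge r/10$, and $\mathcal F$ is monotone on each side of $z$. Therefore

$$\mathcal F(x)-\mathcal F(z)\ge w^2/600\qquad\text{whenever }x\ge0\text{ and }|x-z|\ge w .$$

By Lemma 3, an algorithm with at most $k_1+k_2$ calls gives the same output at two sibling leaves. This output lies outside one of their intervals. At that leaf, its error is at least $w$ and its objective gap is at least $w^2/600$.

For $b$ large in terms of $q$, choose

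$$k_1=\Big\lfloor\log\frac b{4C_1}\Big\rfloor,\qquad k_2=\Big\lfloor\log_q\frac b{4C_1}\Big\rfloor .$$

By (20), $w\ge2^{-b/2}$. Thus $w>\varepsilon$ and $w^2/600>\varepsilon^2$. Both $N_q(b)$ and $V_q(b)$ therefore exceed

$$k_1+k_2=\log b+\log_qb-O_q(1).$$

The remaining values of $b$ are absorbed in the constant. This proves ii). □
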